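# Exact optimality of Newton's method per linearized inclusion under Kantorovich conditions

Claude

*Autonomous unpublished manuscript*

### Optimalidad exacta del método de Newton por inclusión linealizada bajo condiciones de Kantorovich

**Abstract.** Superquadratic methods for $0\in f(x)+F(x)$, such as the Hummel–Seebeck type method, use harder subproblems than Newton's method, or more of them. We determine the least error obtainable from $k$ linearized inclusions when $f$ is completely known and $F$ is reached only through these inclusions. If $F^{-1}$ is single-valued and Lipschitz and Kantorovich's conditions hold, the worst case over Banach spaces is exactly Kantorovich's bound for $k$ Newton steps. The lower bound comes from one quadratic map on $\ell_1$ and allows memory and randomization. The result extends to power series majorants with nonnegative coefficients, to prescribed schedules of Jacobian updates, and to Taylor subproblems of any degree. For deterministic methods it also holds for ordinary equations, the cost being the number of linear solves. In $\ell_2$, at most one subproblem can be saved in the worst case when the Kantorovich number is at most $0.43$.

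*Key words and phrases.* Variational inclusions, Newton's method, majorant principle, minimax error.

*2020 Mathematics Subject Classification.* 65J15, 49J53, 65Y20.

**Resumen.** Si $f$ es conocida, $F^{-1}$ es univaluada y Lipschitz, y se cumplen las condiciones de Kantorovich, el error minimax tras $k$ inclusiones linealizadas, en el peor espacio de Banach, es exactamente la cota de Kantorovich para $k$ pasos de Newton.

*Palabras y frases clave.* Inclusiones variacionales, método de Newton, error minimax.

## 1. Introduction

Jean-Alexis and Pietrus [10] considered the iteration

$$0\in f(x_k)+\tfrac12\big(\nabla f(x_k)+\nabla f(x_{k+1})\big)(x_{k+1}-x_k)+F(x_{k+1})\tag{1}$$

for the variational inclusion

$$0\in f(x)+F(x),\tag{2}$$

with $f:X\to Y$ and $F:X\to2^Y$ acting between real Banach spaces. They obtained the order $2+\alpha$ when $\nabla^2f$ is $\alpha$-Hölder and $(f+F)^{-1}$ is pseudo-Lipschitz. The same order is reached in [7] with a quadratic Taylor model, and in [16] with a Halley type iteration. All three exceed the order two of Newton's method [11],

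$$0\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}),\tag{3}$$

and all three pay for it. The first two have nonlinear subproblems, and the third solves two linearized inclusions per step. For quadratic $f$, the subproblem (1) is the problem (2) itself.

The question behind this line of work is whether some method can extract more than Newton's from the same number of linearized inclusions. We show that under Kantorovich's conditions, in the worst case over Banach spaces, none can, not even by a constant factor. For subproblems of degree $p$, the Taylor method is optimal in the same sense. For the Hölder class of [10] we determine only the best order available from polynomial subproblems of fixed degree.

The upper bounds are instances of Kantorovich's majorant principle [12]; see [6] for inclusions. Gragg and Tapia [8] gave the sharp form of the bound for Newton's own iterates, which leaves open whether another method does better. The classical lower bounds count evaluations of an unknown function. They give maximal orders [2, 3, 4, 20] or complexity up to constant factors [1, 21]. The closest exact result that we know is that of Jang and Ryu [9]: in high dimension, derivative evaluations do not improve on Picard's factor for contractions. Here evaluations of $f$ are free, and subproblems are counted.

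Our construction borrows two ideas. The first is that Newton's iterates for a positive polynomial system enumerate trees of bounded Strahler number [5]; see also [14]. The second is the resisting oracle [13], with thresholds that hide random directions as in [19].

We write $\mathbb B_r(x)$ for a closed ball. Fix an integer $p\ge1$. A *majorant* is a power series $\psi(t)=\sum_{j\ge0}c_jt^j$ with $c_j\ge0$ and $c_0>0$, which is not a polynomial of degree at most $p$ and has a positive fixed point inside its interval of convergence. Let $t^*$ be the least such point. Then $\psi(t)>t$ and $\psi'(t)<1$ on $[0,t^*)$.

We say that $\psi$ *majorizes* $f$ if $f$ is $C^p$ near $\mathbb B_{t^*}(0)$, if $\|\nabla^jf(0)\|\le\psi^{(j)}(0)$ for $0\le j\le p$, and if

$$\|\nabla^pf(z)-\nabla^pf(x)\|\le\psi^{(p)}(s)-\psi^{(p)}(t)\quad\text{whenever }\|x\|\le t,\ \|z-x\|\le s-t,\ s\le t^*.\tag{4}$$

We call $F$ *regular* if $G(y):=F^{-1}(-y)$ is single-valued and 1-Lipschitz on $Y$, with $G(0)=0$. This is a normalized global form of strong regularity [15]. Then (2) reads $x=G(f(x))$.

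Kantorovich's conditions are the case $p=1$, $\psi(t)=\eta+Kt^2/2$, $h:=K\eta\le1/2$. A cubic $\psi$ corresponds to a Lipschitz second derivative, and $\psi(t)=\eta+\gamma t^2/(1-\gamma t)$ to Smale's theory [18].

A *call* of degree $p$ and width $\nu$ consists of a continuous polynomial map $g=(g^1,\dots,g^\nu):X^\nu\to Y^\nu$ of degree at most $p$ and a set $D\subset X^\nu$. Its *answer* is the solution $z\in D$ of

$$0\in g^i(z)+F(z^i),\qquad i=1,\dots,\nu.$$

For $p=\nu=1$ this is one linearized inclusion. Larger widths allow parallel or coupled subproblems.

A *method* knows $f$, chooses each call from the earlier answers by an arbitrary rule, and returns a point $\hat x$ after $k$ calls. It must be well defined: for each $F$ in the class considered, each call has exactly one solution in its set $D$. A *randomized* method is a random choice of such a method, independent of $F$, with measurable error.

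A *schedule* is a sequence of integers $0\le r(a)\le a-1$. A method follows it if the nonconstant part $g_a-g_a(0)$ of its $a$-th call depends only on the first $r(a)$ answers. This describes the reuse of a matrix for several right-hand sides. The schedule $r(a)=a-1$ imposes no restriction.

The *Taylor method* starts at $x_0=0$ and solves

$$0\in f(x_{a-1})+P_a(x_a)-P_a(x_{a-1})+F(x_a),\qquad x_a\in\mathbb B_{t_a-t_{a-1}}(x_{a-1}),\tag{5}$$

where $t_0=0$ and

$$t_a=\psi(t_{a-1})+\Psi_a(t_a)-\Psi_a(t_{a-1}).\tag{6}$$

Here $P_a$ and $\Psi_a$ are the Taylor polynomials of degree $p$ of $f$ at $x_{r(a)}$ and of $\psi$ at $t_{r(a)}$. Equation (6) has exactly one solution in $[t_{a-1},t^*]$, and it is interior, because $\psi-\Psi_a$ increases strictly and $\Psi_a'\le\psi'$ there. For $p=1$, method (5) is Newton's method when $r(a)=a-1$, and Shamanskii's method [17] when the Jacobian is renewed periodically.

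## 2. Main results

Let $W$ be the set of finite words over $\mathbb N$, including the empty word. For $q\in\{1,2\}$ put

$$X=\ell_q(\mathbb N),\qquad Y=\ell_q(W),\qquad f_\psi(x)_{(i_1,\dots,i_j)}=c_j\,x_{i_1}\cdots x_{i_j}.\tag{7}$$

The spaces $X$ and $Y$ are isometric. The tensor product is a multilinear map of norm one, so $\|\nabla^jf_\psi(x)\|\le\psi^{(j)}(\|x\|)$ for all $j$. Hence $\psi$ majorizes $f_\psi$.

The series $\psi_q(t)=\sum c_j^qt^j$ satisfies $\psi_q(t^q)\le\psi(t)^q$, so it is also a majorant. Let $\tau^*$ and $\tau_a$ be the fixed point and the sequence (6) of $\psi_2$, and set

$$e_1=t^*-t_k,\qquad e_2=(\tau^*-\tau_k)^{1/2}.$$

**Theorem 2.1.** *Fix $p,k,\nu\ge1$, a majorant $\psi$ and a schedule $r$.*

*(i) In any Banach spaces, if $\psi$ majorizes $f$ and $F$ is regular, then (2) has a unique solution $x^*$ in $\mathbb B_{t^*}(0)$. Method (5) is well defined and $\|x_k-x^*\|\le t^*-t_k$.*

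*(ii) Let $X,Y,f$ be given by (7), and let $\varepsilon>0$. For every deterministic method of degree $p$, width $\nu$ and schedule $r$, there is a regular $F$, with $G$ linear, for which*

$$\|\hat x-x^*\|\ge e_q-\varepsilon.\tag{8}$$

*(iii) For every randomized method of the same kind there is a regular $F$ for which (8) holds with probability at least $1-\varepsilon$.*

*In particular, for $f_\psi$ on $\ell_1$ the minimax error after $k$ calls equals $t^*-t_k$, and (5) attains it.*

An equation $\Phi(x)=0$ has the form (2) with $F=L:=\nabla\Phi(0)$ and $f=\Phi-L$. A method for equations can also evaluate $\Phi(v)$ or $\nabla\Phi(u)v$, each of which reveals a product $Lv$. A bounded number of such products does not help.

**Theorem 2.2.** *Let $p=1$ and let $X,Y,f$ be given by (7). Let $L$ range over the isomorphisms $X\to Y$ with $\|L^{-1}\|\le1$. Consider a deterministic method that uses at most $\nu$ products $Lv$ and solves $k$ systems $(L+A_a)x+b_a=0$, with $A_a$ bounded. Assume that for every such $L$ these systems have unique solutions, and that $A_a$ depends only on what is known before solve number $r(a)+1$. Then, for every $\varepsilon>0$, (8) holds for some such $L$.*

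The number $\nu$ is arbitrary, and no bound is placed on $\|L\|$. In Kantorovich's case the estimates are explicit.

**Corollary 2.3.** *Let $p=1$ and $\psi(t)=\eta+Kt^2/2$, with $0<h=K\eta\le1/2$. Put $\theta=(1-\sqrt{1-2h})/(1+\sqrt{1-2h})$. The following hold for the quadratic map $f_\psi$ in the settings of Theorems 2.1 and 2.2.*

*(a) In $\ell_1$, the minimax error after $k$ unrestricted calls is*

$$\frac{2\sqrt{1-2h}}{K}\,\frac{\theta^{2^k}}{1-\theta^{2^k}}\quad\text{if }h<\tfrac12,\qquad\frac{2^{-k}}K\quad\text{if }h=\tfrac12 .$$

*(b) In $\ell_1$, after $j$ cycles of $n$ calls with one matrix per cycle, the worst-case error is at least $\frac2K(Kt^*/2)^{(n+1)^j}$.*

*(c) In $\ell_2$, the worst-case error after $k$ calls is at least $\frac2K(h/2)^{2^k}$. If $h\le0.43$, this is at least the error bound of $k+1$ Newton steps.*

The last theorem concerns only the order of convergence. It applies to a prescribed $f$ in any spaces, including $X=Y=\mathbb R$, and one $F$ serves for all $k$.

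**Theorem 2.4.** *Let $M>0$ and let $f$ be Lipschitz on $\mathbb B_\rho(0)$ with constant at most $1/(2M)$. Suppose that a unit vector $v$, a functional $\ell\in Y^*$ and numbers $\kappa>0$, $\mu>1$ are such that $\varphi(t)=\ell(f(tv))$ satisfies*

$$\max_J|\varphi-Q|\ge\kappa|J|^\mu\tag{9}$$

*for all closed intervals $J\subset[-\rho,\rho]$ and all real polynomials $Q$ of degree at most $p$. Consider the class of all $F$ for which $G$ is an $M$-Lipschitz function from $Y$ to $\mathbb B_\rho(0)$.*

*There are $c>0$ and $\vartheta\in(0,1)$ with the following property. For every deterministic method of degree $p$ and width one on this class, producing $\hat x_k$ after $k$ calls, some $F$ in the class satisfies $\|\hat x_k-x^*\|\ge c\,\vartheta^{\mu^k}$ for all $k$.*

*Condition (9) holds, for suitable $v,\ell,\kappa$ and small $\rho$, in these cases:*

*(a) with $\mu=p+1$, for every $f$ of class $C^{p+1}$ with $\nabla^{p+1}f(0)\ne0$;*

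*(b) with $\mu=2+\alpha$, $0<\alpha<1$, and every $p\ge2$, for a certain $f:\mathbb R\to\mathbb R$ with $\alpha$-Hölder second derivative.*

In this class $F$ has closed graph and $(f+F)^{-1}$ is single-valued and Lipschitz, by the contraction principle. The theorem of [10] therefore applies whenever $\nabla^2f$ is Hölder. By (a), if $\nabla^2f(0)\neq0$, its superquadratic order cannot be guaranteed with one linearized inclusion per step. By (b), polynomial subproblems of fixed degree cannot guarantee an order above $2+\alpha$.

The proofs use two lemmas.

**Lemma 2.5.** *Let $\psi$ majorize $f$. Let $\|x\|\le t$, $\|z-x\|\le s-t$ and $\|z'-z\|\le s'-s$, with $s'\le t^*$. Let $P$ and $\Psi$ be the Taylor polynomials of degree $p$ of $f$ at $x$ and of $\psi$ at $t$. For each pair $(H,\Theta)$ among $(P,\Psi)$, $(f-P,\psi-\Psi)$ and $(f,\psi)$,*

$$\|\nabla H(z)\|\le\Theta'(s),\qquad\|H(z')-H(z)\|\le\Theta(s')-\Theta(s).$$

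*Proof.* Condition (4) at the origin, followed by integration along $[0,x]$, gives $\|\nabla^jf(x)\|\le\psi^{(j)}(t)$ for $j\le p$. This yields the first inequality for $P$.

The function $f-P$ vanishes at $x$ with its first $p$ derivatives, and (4) says that $\|\nabla^p(f-P)(z)\|\le(\psi-\Psi)^{(p)}(s)$. Integrating $p-1$ times along $[x,z]$ gives the first inequality for $f-P$. Addition gives it for $f$. One more integration, along $[z,z']$, gives the second inequality. ∎

For a finite-dimensional subspace $E\subset\ell_2(W)$ and $w\in W$, let $\pi_w(E)$ be the squared norm of the orthogonal projection of the $w$-th unit vector onto $E$.

**Lemma 2.6.** *Each $y\in E$ satisfies $|y_w|\le\pi_w(E)^{1/2}\|y\|_2$. If $E\subset E'$, then $\pi_w(E)\le\pi_w(E')$. If moreover $w$ is uniformly distributed on a set of at least $n$ words, then*

$$\mathbb E\,[\pi_w(E')-\pi_w(E)]\le(\dim E'-\dim E)/n.$$

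*Proof.* The number $\pi_w(E)$ is the sum of the squared $w$-th coordinates of an orthonormal basis of $E$. The first claim is the Cauchy–Schwarz inequality. Extending the basis to $E'$ shows that the differences are nonnegative and sum to $\dim E'-\dim E$. ∎

*Proof of Theorem 2.1 (i).* We prove by induction that

$$\|x_a-x_{a-1}\|\le t_a-t_{a-1},\qquad\|G(f(x_a))-x_a\|\le\psi(t_a)-t_a.\tag{10}$$

The second inequality holds for $a=0$. Put $g_a=f(x_{a-1})+P_a-P_a(x_{a-1})$. For $x$ in the ball of (5), Lemma 2.5 and (6) give

$$\|G(g_a(x))-x_{a-1}\|\le\Psi_a(t_a)-\Psi_a(t_{a-1})+\psi(t_{a-1})-t_{a-1}=t_a-t_{a-1}.$$

On this ball $G\circ g_a$ has Lipschitz constant at most $\Psi_a'(t_a)<1$, so it has a unique fixed point $x_a$ there. Moreover,

$$\|G(f(x_a))-x_a\|\le\|f(x_a)-g_a(x_a)\|\le(\psi-\Psi_a)(t_a)-(\psi-\Psi_a)(t_{a-1})=\psi(t_a)-t_a.$$

This proves (10).

Now iterate $G\circ f$ from $x_k$, and $\psi$ from $t_k$. By (10) and Lemma 2.5, the steps of the first sequence are bounded by those of the second, which increases to $t^*$. The first sequence thus converges to a solution $x^*\in\mathbb B_{t^*}(0)$ within $t^*-t_k$ of $x_k$.

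Finally, let $z_n$ and $\sigma_n$ be the iterates of $G\circ f$ and $\psi$ from zero. By induction, $\|z_n\|\le\sigma_n$, and every solution in $\mathbb B_{t^*}(0)$ is within $t^*-\sigma_n$ of $z_n$. This proves uniqueness. ∎

*Proof of Theorem 2.1 (ii) and (iii).* The solution will consist of $k+1$ blocks at hidden positions. A polynomial of degree $p$ cannot single out a product of more than $p$ hidden coordinates, and this limits each call to uncovering one block.

*Step 1: the block sizes.* For $\lambda\in(0,1)$, let $s^*$ and $s_a$ be the fixed point and the sequence (6) of the majorant $\chi=\lambda^q\psi_q$. Put

$$d_a=(s_a-s_{a-1})^{1/q}\quad(1\le a\le k),\qquad d_{k+1}=(s^*-s_k)^{1/q}.$$

As $\lambda\uparrow1$, $s^*$ increases to the least fixed point of $\psi_q$. Each $s_a$ converges to the corresponding term for $\psi_q$, by induction and uniqueness in (6). Fix $\lambda$ with $d_{k+1}\ge e_q-\varepsilon/3$.

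For an integer $m$, call the pairs $(a,i)\in\{1,\dots,k+1\}\times\{1,\dots,m\}$ *labels*, and call $a$ the *height* of $(a,i)$. Let $\Omega$ be the finite set of words made of pairwise distinct labels. Define the *rank* of $\omega\in\Omega$ as follows.

- The empty word has rank $1$.
- A word of greatest height $a\le k$ has rank $a$ if at most $p$ of its letters have height above $r(a)$. Otherwise it has rank $a+1$.
- A word of greatest height $k+1$ has rank $k+1$.

Set

$$v_\omega=c_{|\omega|}\prod_{(a,i)\in\omega}d_am^{-1/q},\qquad B_a=\Big(\sum_{\operatorname{rk}\omega=a}v_\omega^q\Big)^{1/q}.$$

We claim that

$$\lambda B_a\to d_a\quad\text{as }m\to\infty.\tag{11}$$

Group the words by their sequence of heights $(a_1,\dots,a_j)$. The proportion of choices with distinct labels tends to one. By dominated convergence, such a sequence contributes $\lambda^qc_j^q\prod_l d_{a_l}^q$ to the limit of $\lambda^q\sum v_\omega^q$.

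Fix $a\le k$ and write $r=r(a)$. For $r\le b\le k$, the sum of $\prod_l d_{a_l}^q$ over the sequences of length $j$ with all entries at most $b$, and with at most $p$ entries above $r$, is

$$\sum_{i\le\min(p,j)}\binom ji s_r^{\,j-i}(s_b-s_r)^i.$$

This is the Taylor polynomial of degree $p$ of $s^j$ at $s_r$, evaluated at $s_b$.

A word has rank at most $a$ exactly when all its heights are below $a$, or its greatest height is $a$ and at most $p$ heights exceed $r$. With $\chi_a$ the Taylor polynomial of $\chi$ at $s_r$, we get

$$\lambda^q(B_1^q+\dots+B_a^q)\to\chi(s_{a-1})+\chi_a(s_a)-\chi_a(s_{a-1})=s_a.$$

For $a=k+1$ the limit is $\chi(s^*)=s^*$. This proves (11).

Fix $m$, and then $\delta>0$, so that all $B_a$ are positive and

$$\delta(|\Omega|+1)\le\frac{1-\lambda}2,\qquad\frac2{1-\lambda}\Big(\sum_a|\lambda B_a-d_a|+\delta(|\Omega|+1)t^*\Big)\le\frac\varepsilon3.\tag{12}$$

Put $\beta_\omega=1$ if $q=1$, and $\beta_\omega=v_\omega/B_{\operatorname{rk}\omega}$ if $q=2$.

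*Step 2: the hidden positions.* Assign to the labels disjoint subsets of $\mathbb N$ of a large size $N$. Let $X_0\subset X$ be the span of the corresponding $(k+1)mN$ unit vectors $\mathbf e_j$. Choose $\xi(a,i)$ uniformly in the subset assigned to $(a,i)$, independently for all labels. Applying $\xi$ letter by letter gives an injection $\xi:\Omega\to W$.

Write $\xi_{\le b}$ for the choices of height at most $b$. If $\omega$ has $n$ letters of height above $b$, then, given $\xi_{\le b}$, the word $\xi(\omega)$ is uniform on a set of $N^n$ words.

Define

$$u_a=m^{-1/q}\sum_{i=1}^m\mathbf e_{\xi(a,i)},\qquad\bar x=\sum_{a=1}^{k+1}d_au_a.$$

The $u_a$ are unit vectors with disjoint supports. We have $\|\bar x\|=(s^*)^{1/q}\le t^*$, $\|f(\bar x)\|\le t^*$ and $f(\bar x)_{\xi(\omega)}=v_\omega$.

*Step 3: answering the calls.* Fix a deterministic method. We construct maps $G_a$ and subspaces $Z_a\subset Y$, both determined by $\xi_{\le a}$, starting from $G_0=0$ and $Z_0=\{0\}$. Stage $a$, for $1\le a\le k+1$, begins with the test

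$$|y_{\xi(\omega)}|\le\delta\|y\|\quad\text{for all }y\in Z_{a-1}\text{ and all }\omega\text{ of rank }a.\tag{13}$$

If the test fails, we stop and set all later subspaces and the output equal to zero. Otherwise, for each $\omega$ of rank $a$, we define $\sigma_\omega:Y\to\mathbb R$ as follows.

- For (ii), $\sigma_\omega$ is a linear functional that vanishes on $Z_{a-1}$ and is within $\delta$ of $y\mapsto y_{\xi(\omega)}$. It exists by (13) and the Hahn–Banach theorem.
- For (iii), $\sigma_\omega(y)=\max\{y_{\xi(\omega)}-\delta\|y\|,0\}$.

In both cases $\sigma_\omega$ vanishes on $Z_{a-1}$, and

$$|\sigma_\omega(y)-\sigma_\omega(y')|\le|y_{\xi(\omega)}-y'_{\xi(\omega)}|+\delta\|y-y'\|,\qquad|\sigma_\omega(f(\bar x))-v_\omega|\le\delta t^*.\tag{14}$$

Put

$$G_a(y)=G_{a-1}(y)+\lambda\sum_{\operatorname{rk}\omega=a}\beta_\omega\sigma_\omega(y)\,u_a.$$

Words of rank $a$ have no letter of height above $a$, so $G_a$ is determined by $\xi_{\le a}$. By (14), and the Cauchy–Schwarz inequality if $q=2$, its Lipschitz constant is at most $\lambda+\delta|\Omega|\le(1+\lambda)/2$. It therefore defines a regular $F$.

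If $a\le k$, let $z$ be the answer to the $a$-th call for $G_a$. Thus $z^i=G_a(g_a^i(z))\in X_0$. Set

$$Z_a=Z_{a-1}+\operatorname{span}\{g_a^1(z),\dots,g_a^\nu(z)\}.$$

All later maps agree with $G_a$ on $Z_a$. So $z$ remains a solution of this call, and by uniqueness it remains the answer. If no test fails, the recorded run is therefore the run of the method on $G=G_{k+1}$.

*Step 4: failure has probability $O(1/N)$.* The constants here do not depend on $N$ or on the method. The first test always succeeds. Let $\omega$ have rank $a+1$, with $1\le a\le k$, and put $w=\xi(\omega)$. We show that $\mathbb E\,\pi_w(Z_a)=O(1/N)$.

Suppose first that $\omega$ has a letter of height $a+1$. Conditioning on $\xi_{\le a}$, Lemma 2.6 gives $\mathbb E\,\pi_w(Z_a)\le k\nu/N$.

Otherwise $\omega$ has a letter of height $a$ and at least $p+1$ letters of height above $r(a)$. Define

$$E=\operatorname{span}\{g_a^i(z)-g_a^i(0):z\in X_0^\nu,\ i\le\nu\},\qquad E'=E+Z_{a-1}+\operatorname{span}\{g_a^i(0):i\le\nu\}.$$

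Take $E=\{0\}$ if one of the first $r(a)$ tests failed, and $E'=E$ if one of the first $a-1$ tests failed. In all cases $Z_a\subset E'$.

By the schedule, $E$ is determined by $\xi_{\le r(a)}$. Counting monomials gives $\dim E\le\nu(1+\nu\dim X_0)^p=O(N^p)$. Lemma 2.6 then yields

$$\mathbb E\,\pi_w(E)=O(N^p)/N^{p+1}=O(1/N).$$

Both $E$ and $E'$ are determined by $\xi_{\le a-1}$, and their dimensions differ by at most $k\nu$. Since $\omega$ has a letter of height $a$,

$$\mathbb E\,[\pi_w(E')-\pi_w(E)]\le k\nu/N.$$

Adding the two estimates proves the claim.

Since $\|y\|_2\le\|y\|$, a failure requires $\pi_w(Z_a)>\delta^2$ for one of the finitely many words $\omega$. Markov's inequality completes this step.

*Step 5: the error.* Suppose that no test fails. By (14), $G(f(\bar x))$ is within $\delta|\Omega|t^*$ of $\lambda\sum_aB_au_a$. The map $f$ is 1-Lipschitz on $\mathbb B_{t^*}(0)$. Hence, by (12),

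$$\|x^*-\bar x\|\le\frac2{1-\lambda}\,\|G(f(\bar x))-\bar x\|\le\frac\varepsilon3.$$

The output $\hat x$ is determined by $\xi_{\le k}$ once the first $k$ stages are complete. If $\|\hat x\|>2t^*$, then $\|\hat x-\bar x\|>t^*\ge d_{k+1}$. Otherwise, the conditional expectation of $\sum_i|\hat x_{\xi(k+1,i)}|^q$ is at most $(2t^*)^q/N$. Looking only at these $m$ coordinates, we find $\|\hat x-\bar x\|\ge d_{k+1}-\varepsilon/3$ with probability $1-O(1/N)$.

Thus, with probability $1-O(1/N)$, no test fails and (8) holds. One such $\xi$ proves (ii).

In case (iii), the formula for $G_{k+1}$ defines a regular $F$ for every $\xi$ and does not involve the method. Choose $N$ so that the exceptional probability is at most $\varepsilon$ for every deterministic method. Averaging over the random choice of method, we find one of the finitely many $\xi$ for which (8) holds with probability at least $1-\varepsilon$. ∎

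*Proof of Theorem 2.2.* We run the linear construction above with width one and $N>k+\nu$. Stage $a$ is performed just before solve $a$, and stage $k+1$ after the last product. The eventual operator will be $L=-G^{-1}$.

Let $G$ and $Z$ denote the current operator and subspace. Let $V$ be the span of the vectors submitted so far for multiplication, and put $U=X_0+V$. We maintain two properties: $G(Y)\subset U$, and $G$ is injective on $Z$. The additions of Step 3 preserve both.

We make three further kinds of change to $G$. Each vanishes on the current $Z$ and can be arbitrarily small, and we keep their total norm below $\delta$.

*Completion.* Write $Y=\ker G\oplus Z'$ with $Z\subset Z'$, and $X=C\oplus G(Y)$ with $C$ closed. The spaces $\ker G$ and $C$ have the same finite codimension in isomorphic Banach spaces, so they are isomorphic. Add to $G$ a small multiple of an isomorphism $\ker G\to C$, extended by zero on $Z'$. The result is invertible and has norm less than one. So the answers given at any moment are consistent with an admissible $L$. We actually make this change only at the end.

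*A product $Lv$.* If $v=Gy$ with $y\in Z$, answer $-y$. Otherwise choose $e\ne0$ in $\ker G$ that is $\ell_2$-orthogonal to $Z$ and vanishes at every possible value of $\xi(\omega)$, $\omega\in\Omega$. These are finitely many linear conditions. Choose $\zeta\in Y^*$ with $\zeta|_Z=0$ and $\zeta(e)=1$.

For small $\varepsilon'>0$, add $\varepsilon'\zeta(\cdot)v$ to $G$, adjoin $e$ to $Z$, and answer $-e/\varepsilon'$. Injectivity persists because $v\notin G(Z)$. None of the numbers $\pi_{\xi(\omega)}(Z)$ changes.

*A system $x=G(Ax+b)$.* Let $U_1=\{z\in U:Az\in Z\}$. The map $I-GA$ is injective on $U_1$. Otherwise completion would give an admissible $L$, consistent with the run, for which $L+A$ has a nonzero kernel.

Let $U_2$ be a complement of $U_1$ in $U$. Then $A$ is injective on $U_2$ and $A(U_2)\cap Z=\{0\}$. An operator $G':Y\to U$ that agrees with $G$ on $Z$ can therefore be prescribed freely on $A(U_2)$. We choose it so that $I-G'A$ is invertible on $U$. The determinant along the segment from $G$ to $G'$ is a nonzero polynomial. So, after an arbitrarily small change of $G$, the system has a solution $x\in U$. Put $y=Ax+b$.

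If $y\in Z$ or $x\notin G(Z)$, then $G$ is injective on $Z+\mathbb Ry$. In the remaining case pick $v\in U\setminus G(Z)$, which is possible since $\dim Z\le k+\nu<N$. Replace $(x,y)$ by $(x+\varepsilon'v,\ y+\varepsilon'Av)$. Since the old $y$ is outside $Z$, a rank-one change of size $O(\varepsilon')$, vanishing on $Z$ and with range in $U$, restores $Gy=x$. Now $G$ is injective on $Z+\mathbb Ry$. In either case, answer $x$ and adjoin $y$ to $Z$.

It remains to check Steps 4 and 5. Products do not affect the numbers $\pi_{\xi(\omega)}(Z)$, so the first test succeeds and it suffices to estimate them just after each solve. After solve $a$, the space $Z$ lies in

$$E'=E+A_a(V)+Z_{a-1}+\mathbb Rb_a,\qquad E=A_a(X_0),$$

where $V$ and $Z_{a-1}$ are taken just before stage $a$. Here $E$ is determined by $\xi_{\le r(a)}$, the space $E'$ is determined by $\xi_{\le a-1}$, and $\dim E'-\dim E\le k+2\nu$. So Step 4 applies. Step 5 applies because (12) leaves room for changes of total norm $\delta$. ∎

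*Proof of Corollary 2.3.* Part (a) is the closed form of $t^*-t_k$ for Newton's method on a quadratic [8].

For (b), put $\epsilon_a=t^*-t_a$. Equation (6) gives

$$(1-Kt_{r(a)})\,\epsilon_a=\tfrac K2\,\epsilon_{a-1}(2\epsilon_{r(a)}-\epsilon_{a-1}).$$

Hence $\epsilon_a\ge\frac K2\epsilon_{a-1}\epsilon_{r(a)}$, and (b) follows by induction.

For (c), we have $\tau_1=\eta^2$ and

$$\tau_{a+1}-\tau_a\ge\psi_2(\tau_a)-\tau_a=\tfrac{K^2}4(\tau_a-\tau_{a-1})^2.$$

Therefore $e_2\ge(\tau_{k+1}-\tau_k)^{1/2}\ge\frac2K(h/2)^{2^k}$. From $\sqrt{1-2h}=(1-\theta)/(1+\theta)$ we get $t^*-t_{k+1}\le\frac2K\theta^{2^{k+1}}$ and $h/2=\theta/(1+\theta)^2$. If $h\le0.43$, then $\theta<0.456$ and $\theta(1+\theta)^2<1$, so $\theta^2<h/2$. ∎

*Proof of Theorem 2.4.* Rescale $\ell$ and $\kappa$ so that $\|\ell\|=M$. Then $\varphi$ is $\frac12$-Lipschitz. We take $G(y)=\gamma(\ell(y))v$ with $\gamma:\mathbb R\to[-\rho,\rho]$ 1-Lipschitz. Problem (2) becomes $t=\gamma(\varphi(t))$. A call $g$ becomes $t=\gamma(Q(t))$, where $Q(t)=\ell(g(tv))$ has degree at most $p$.

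Let $\rho_{k+1}=\kappa(\rho_k/4)^\mu$, with $\rho_0\le\rho$ so small that $\rho_{k+1}\le\rho_k/8$ for all $k$. We construct 1-Lipschitz functions $\gamma_k$ and numbers $z_k$ such that $\gamma_k=z_k$ on the open interval $I_k$ of center $\varphi(z_k)$ and radius $\rho_k$. Start with $\gamma_0=0$ and $z_0=0$.

After $k$ answers, the point $\hat x_k$ and the next polynomial $Q$ are determined. One of the two intervals $z_k\pm[\rho_k/4,\rho_k/2]$, say $J$, satisfies $\|\hat x_k-tv\|\ge\rho_k/4$ for all $t\in J$. By (9), choose $z_{k+1}\in J$ with

$$|\varphi(z_{k+1})-Q(z_{k+1})|\ge\rho_{k+1}.\tag{15}$$

Let $\gamma_{k+1}$ equal $z_{k+1}$ on the middle half of $I_k$, equal $\gamma_k$ outside $I_k$, and be affine in between. It is 1-Lipschitz, and $I_{k+1}$ lies in that middle half.

Answer the call with its solution $t$ for $\gamma_{k+1}$. Then $Q(t)\notin I_{k+1}$, since otherwise $t=z_{k+1}$, contrary to (15). All later changes take place inside $I_{k+1}$, so this answer stays valid.

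The $\gamma_k$ converge uniformly to a function $\gamma$ with values in $[-\rho,\rho]$. The $z_k$ converge to a point $z^*=\gamma(\varphi(z^*))$, and $|z^*-z_{k+1}|\le\rho_k/8$. Hence $\|\hat x_k-z^*v\|\ge\rho_k/8$, which has the form $c\,\vartheta^{\mu^k}$.

To check (9), put $n=p+1$. A finite difference of order $n$ with nodes in $J$ annihilates $Q$, so its value on $\varphi$ is at most $2^n\max_J|\varphi-Q|$ in modulus.

In case (a), choose $v$ and $\ell$ with $\varphi^{(n)}(0)\ne0$, and use the step $|J|/n$.

In case (b), take

$$f(t)=\varphi(t)=\sum_{i\ge0}b^{-i\mu}\cos(b^it),$$

with $b$ an even integer such that $b^{1-\alpha}\ge10$. The second derivative is a Weierstrass function, which is $\alpha$-Hölder. For $|J|\le1$, let $j$ be least with $(n+1)\pi b^{-j}\le|J|$, and use $n+1$ consecutive multiples of $\pi b^{-j}$ in $J$ as nodes.

The terms $i>j$ contribute zero, by periodicity. The term $i=j$ contributes $2^nb^{-j\mu}$ in modulus. Since $b^{n-\mu}\ge10^{n-2}$, the terms $i<j$ contribute at most

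$$\frac{\pi^nb^{-j\mu}}{b^{n-\mu}-1}\le2^{n-1}b^{-j\mu}.$$

As $b^{-j}>|J|/((n+1)\pi b)$, condition (9) follows. ∎

**Remark 2.7.** The bounds with linear $F$ cannot hold for all $k$ in a fixed finite dimension, where $\dim Y$ calls determine $F$. In Theorems 2.1 and 2.2 the unfavorable $F$ depends on the method, on $k$ and on $\varepsilon$. We have not determined the exact minimax error in Hilbert space, nor under a Hölder condition with $\alpha<1$.

## References

[1] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program. **178** (2019), 327–360.

[2] R. Brent, S. Winograd, and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math. **20** (1973), 327–341.

[3] R. A. Castro Marín, *Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations*, arXiv:2611.08801, 2026.

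[4] M. J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660, 2026.

[5] J. Esparza, S. Kiefer, and M. Luttenberger, *Newtonian program analysis*, J. ACM **57** (2010), no. 6, Art. 33.

[6] O. P. Ferreira and G. N. Silva, *Kantorovich's theorem on Newton's method for solving strongly regular generalized equation*, SIAM J. Optim. **27** (2017), 910–926.

[7] M. H. Geoffroy and A. Pietrus, *A superquadratic method for solving generalized equations in the Hölder case*, Ricerche Mat. **52** (2003), 231–240.

[8] W. B. Gragg and R. A. Tapia, *Optimal error bounds for the Newton–Kantorovich theorem*, SIAM J. Numer. Anal. **11** (1974), 10–13.

[9] U. Jang and E. K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947, 2026.

[10] C. Jean-Alexis and A. Pietrus, *Superquadratic convergence of a Hummel–Seebeck type method*, Rev. Colombiana Mat. **43** (2009), no. 1, 1–8.

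[11] N. H. Josephy, *Newton's method for generalized equations*, Technical Summary Report 1965, Mathematics Research Center, University of Wisconsin, 1979.

[12] L. V. Kantorovich and G. P. Akilov, *Functional analysis*, 2nd ed., Pergamon, Oxford, 1982.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.

[14] C. Pivoteau, B. Salvy, and M. Soria, *Algorithms for combinatorial structures: well-founded systems and Newton iterations*, J. Combin. Theory Ser. A **119** (2012), 1711–1773.

[15] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res. **5** (1980), 43–62.

[16] T. Roubal and J. Valdman, *On Josephy–Halley method for generalized equations*, arXiv:2504.17649, 2025.

[17] V. E. Shamanskii, *A modification of Newton's method*, Ukrainian Math. J. **19** (1967), 118–122.

[18] S. Smale, *Newton's method estimates from data at one point*, The Merging of Disciplines, Springer, New York, 1986, 185–196.

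[19] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst. **29** (2016).

[20] H. Woźniakowski, *Maximal stationary iterative methods for the solution of operator equations*, SIAM J. Numer. Anal. **11** (1974), 934–949.

[21] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.
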